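# Completeness by Rewriting for an Extended Order of Magnitude Calculus

Claude

*Autonomous unpublished manuscript*

## Abstract

Wilson's order of magnitude calculus is sound and complete for arithmetic formulae in which no symbol occurs twice. This paper obtains completeness, after rewriting, for formulae with arbitrary repetitions. The calculus is extended with intervals of orders, maximum, roots and a truncated quotient, and is interpreted in the real closure of the extended reals. Every arithmetic formula then has a single equivalent form whose value, at every instantiation, is exactly the set of its possible orders of magnitude. This form can be chosen of size $2^{\mathrm{poly}(n)}$ for a formula of size $n$, and size $2^{n^{\Omega(1)}}$ is sometimes necessary. The result fails without roots, without the truncated quotient, or over the original extended reals, although a restricted version holds over the latter.

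## 1 Introduction

In most arguments about orders of magnitude, some unknown quantity is used more than once. This happens whenever probabilities are normalised, or two options are compared under the same beliefs. The completeness theorem of [Wilson, 95, Theorem 2] does not cover such arguments, since it requires each symbol to occur at most once. The restriction matters: if $x$ and $y$ are positive and of order 1, then so is $x^2-xy+y^2$, but the calculus cannot determine its sign.

This paper removes the restriction, for an extension of the calculus and with unknowns ranging over a real closed field. We show that each formula $\varphi$ can be rewritten as an equivalent formula $\varphi^\sharp$ whose evaluation, one operation at a time, loses no information about orders of magnitude. The rewriting is done once, before the orders of the inputs are known. The closest earlier results, from real tropical geometry, describe the possible orders on a semialgebraic set by finitely many inequalities [Jell, Scheiderer and Yu, 22]. They are compared with ours in section 8.1.

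Sections 2 and 3 define the field, the formulae and the extended calculus. Section 4 shows that monotone semialgebraic functions can be approximated by monomials, with the same relative accuracy at all scales. Section 5 uses this to prove the completeness theorem, a counterpart for real intervals, and a restricted version for Wilson's own field. Section 6 shows that the larger field, the roots and the truncated quotient are all needed, and gives an unconditional exponential lower bound on the size of $\varphi^\sharp$. Section 7 applies the theorem to decisions with shared unknowns.

## 2 Extended Reals and Formulae

### 2.1 The Field $K$

Wilson's extended reals form the ordered field $\mathbb R^*=\mathbb R(\epsilon)$, where $\epsilon$ is a positive infinitesimal. Let $K$ be its real closure, the field of real Puiseux series in $\epsilon$ that are algebraic over $\mathbb R^*$.

If $r\in K$ has leading term $c\epsilon^q$, define its *magnitude* to be $r^\circ=\operatorname{sign}(c)\,\epsilon^q$, and let $0^\circ=0$. The magnitudes form the subset
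$$M=\{0\}\cup\{\pm\epsilon^q:q\in\mathbb Q\}$$
of $K$. The map $r\mapsto r^\circ$ is non-decreasing and multiplicative, preserves signs, and fixes $M$.

We use two standard facts [Bochnak, Coste and Roy, 98]. A first-order sentence about ordered fields, with real parameters, holds in $K$ if and only if it holds in $\mathbb R$ (*transfer*). A continuous semialgebraic function maps a box in $K^n$ onto a closed bounded interval. Here and below a *box* is a product of closed bounded intervals, and vectors are compared componentwise.

### 2.2 Formulae

Write $x^+=\max(x,0)$, $x^-=\max(-x,0)$ and $\min(x,y)=-\max(-x,-y)$. Let $\sqrt[k]{x}$ denote the non-negative $k$th root of $x^+$. Define the *truncated quotient* by
$$x\oslash y=\begin{cases}\min(1,\,x^+/y)&\text{if }y>0;\\ 1&\text{if }y\le 0.\end{cases}$$
It is non-decreasing in $x$ and non-increasing in $y$.

A *formula* is built from symbols and rational constants using $+$, $\times$, negation, inversion, $\max$, roots and $\oslash$. Symbols may be repeated, and powers abbreviate products. The size $|\varphi|$ is the number of nodes of $\varphi$, with a $k$th root counted as $k$ nodes.

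A formula in $n$ symbols defines a partial function on $K^n$, which is undefined where some inverted subformula is zero. Two formulae are *equivalent* if they have the same domain and the same values.

A formula without $\oslash$ is called *ordinary*. Ordinary formulae are continuous on their domains. They include Wilson's arithmetic formulae, and all formulae obtained from these by identifying symbols.

## 3 The Extended Calculus

### 3.1 Values and their Meanings

Let $\mathbb I$ be the set of intervals $[l,u]$ of $M$, where $l,u\in M$ and $l\le u$. The meaning of $a=[l,u]$ is
$$a^*=\{r\in K:l\le r^\circ\le u\}.$$
Wilson's set of values $\mathbb R^\circ$ is contained in $\mathbb I$, by the identifications
$$(+,n)=[\epsilon^n,\epsilon^n],\quad(-,n)=[-\epsilon^n,-\epsilon^n],\quad(0,n)=[-\epsilon^n,\epsilon^n],\quad 0=[0,0].$$
Values lying between two orders were suggested in [Wilson, 95, section 8]. We write $[l,u]>0$ if $l>0$, and $[l,u]\ge0$ if $l\ge0$. An undefined value satisfies neither.

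### 3.2 The Operations

Apart from addition, the operations follow the usual rules of interval arithmetic:
$$-[l,u]=[-u,-l],\qquad [l,u]^{-1}=[u^{-1},l^{-1}],\qquad \sqrt[k]{[l,u]}=[\sqrt[k]{l},\sqrt[k]{u}],$$
$$\max([l,u],[l',u'])=[\max(l,l'),\max(u,u')],\qquad [l,u]\oslash[l',u']=[l\oslash u',\,u\oslash l'].$$
The inverse is undefined if $0\in[l,u]$. The product is the least interval containing $ll'$, $lu'$, $ul'$ and $uu'$. A constant $c$ has value $[c^\circ,c^\circ]$.

The sum $[l,u]+[l',u']$ has lower endpoint $(l+l')^\circ$, unless $l+l'=0$, when it is $-|l|$. Its upper endpoint is $(u+u')^\circ$, unless $u+u'=0$, when it is $|u|$. On $\mathbb R^\circ$ the four arithmetic operations agree with Wilson's.

Each rule returns the least interval containing the magnitudes of all possible results. For the operations other than addition this holds because they commute with $r\mapsto r^\circ$. For addition, the least magnitude is attained with summands of magnitudes $l$ and $l'$. Their sum has magnitude $(l+l')^\circ$ if $l+l'\ne0$, and can have any magnitude in $[-|l|,|l|]$ otherwise. The upper endpoint is symmetric. In particular, all the operations preserve inclusion of intervals.

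An *instantiation* is a vector $a\in\mathbb I^n$, and an *interpretation* of $a$ is a point of $a^*=\prod_i a_i^*$. An interpretation thus gives the same value to all occurrences of a symbol. The value $\varphi(a)$ is computed by the rules above. Induction on formulae gives soundness.

**Proposition 1**

If $\varphi(a)$ is defined then, for every interpretation $r$ of $a$, $\varphi(r)$ is defined and $\varphi(r)^\circ\in\varphi(a)$.

## 4 Approximation by Monomials

### 4.1 Upward Closed Sets

Call $S\subseteq\mathbb R_{>0}^m$ *upward closed* if $x\in S$ and $x\le x'$ imply $x'\in S$. A *piece* is a subset of $\mathbb R^m_{>0}$ defined by finitely many inequalities $x^\alpha\ge c$, where $\alpha\in\mathbb N^m\setminus\{0\}$ and $c$ is a positive rational.

**Lemma 1**

Let $S$ be upward closed. Suppose that a non-zero polynomial $g$ of degree at most $D$, where $D\ge2$, vanishes on the boundary of $S$ in $\mathbb R_{>0}^m$.

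(i) For every $\rho>1$ there is a finite union $P$ of pieces with $\rho S\subseteq P\subseteq S$.

(ii) For all sufficiently large $\rho$, $P$ can be chosen so that the number of pieces, the number of inequalities and the exponents are all at most $(mD)^{O(m^2)}$.

*Proof.* (i) Write $g=\sum_{\beta\in E}g_\beta x^\beta$ with every $g_\beta\neq0$, and let $G(x)=\max_{\beta\in E}x^\beta$. On the space of polynomials with exponents in $E$, the largest absolute coefficient and the supremum norm on $[1,\rho]^m$ are equivalent norms. Apply this to the polynomial $z\mapsto g(z_1x_1,\dots,z_mx_m)$, and note that $G(\rho x)\le\rho^DG(x)$. We obtain $\eta>0$ such that for every $x$ there is a point $x'$ with
$$x\le x'\le\rho x\quad\text{and}\quad |g(x')|\ge\eta\,G(x').\tag{1}$$

Choose a rational $\mu>1$ and an integer $k_0\ge1$ such that $\delta=\max(\mu-1,\mu^{-k_0})$ satisfies $\delta\sum_\beta|g_\beta|<\eta$. The points $\mu^k$, for $|k|\le k_0$, divide $\mathbb R_{>0}$ into finitely many relatively closed intervals. Any of these that contains a number at most 1 has length at most $\delta$. A *cell* is a non-empty set obtained by confining each ratio $x^{\beta-\gamma}$, for $\beta,\gamma\in E$, to one of the intervals. In logarithmic coordinates a cell is a closed convex polyhedron.

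Let $x\in S$, and take $x'$ as in (1), so that $x'\in S$. Let $Q$ be a cell containing $x'$, and choose $\gamma\in E$ with $x'^{\gamma}=G(x')$. Each ratio $x'^{\beta-\gamma}$ is at most 1, so for all $z\in Q$,
$$\left|\frac{g(z)}{z^\gamma}-\frac{g(x')}{x'^{\gamma}}\right|\le\delta\sum_\beta|g_\beta|<\eta .$$
By (1), $g$ has no zero in $Q$. Thus $Q$ is connected, meets $S$ and avoids the boundary of $S$, and so $Q\subseteq S$. Its upward closure $Q^\uparrow$ lies in $S$ and contains $\rho x$. We may therefore take $P$ to be the union of the sets $Q^\uparrow$ over all cells $Q\subseteq S$, provided that these sets are pieces.

In logarithmic coordinates $Q=\{w:Aw\ge b\}$. The matrix $A$ has at most $2|E|^2$ rows, with integer entries of absolute value at most $D$, and the entries of $b$ are integer multiples of $\log\mu$. By Farkas' lemma, $v\in Q^\uparrow$ if and only if $\alpha\cdot v\ge y\cdot b$ for all $(y,\alpha)$ in the pointed cone
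$$\{(y,\alpha)\ge0:A^{\mathsf T}y=\alpha\}.$$
It is enough to impose this for integer generators of the extreme rays. Those with $\alpha=0$ impose no condition, as $Q$ is non-empty. On exponentiating, we see that $Q^\uparrow$ is a piece.

(ii) An extreme ray of the cone is determined by its support, which has at most $m+1$ elements. By Cramer's rule it has an integer generator with entries at most $m!D^m$. Since $|E|\le(D+1)^m$, this bounds the inequalities and exponents of each piece.

To bound the number of pieces, carry out (i) with $\rho=2$, and among the cells in $S$ keep just one for each recession cone. A polyhedron is the sum of a polytope and its recession cone, so two cells with the same cone are at finite Hausdorff distance in logarithmic coordinates. Hence there is a constant $\rho_0$ such that, for every $x'$ in a cell contained in $S$, some retained cell has a point $z\le\rho_0x'$. The retained pieces then serve for every $\rho\ge2\rho_0$.

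Each recession cone is defined by conditions $(\beta-\gamma)\cdot w\ge0$, $\le0$ or $=0$. It is determined by the signs of these linear forms at any point of its relative interior. Since $h$ linear forms on $\mathbb R^m$ have at most $(2h+1)^m$ sign patterns, at most $(2|E|^2+1)^m$ cells are kept. ∎

### 4.2 Monotone Functions

Let $p$ and $q$ be vectors of $d$ symbols, ranging over non-negative numbers. An *atom* is one of the constants 0 and 1, or one of the following formulae, where $\alpha,\beta\in\mathbb N^d$ and $c$ is a positive rational:

(a) $\sqrt[k]{p^\alpha\oslash cq^\beta}$;

(b) $0\oslash(cq^\beta-p^\alpha)$ with $(\alpha,\beta)\ne0$, which is the indicator of $p^\alpha\ge cq^\beta$;

(c) $0\oslash(0\oslash p_i)$ or $0\oslash q_j$, which are the indicators of $p_i>0$ and of $q_j=0$.

A *standard term* $T(p,q)$ is a maximum of minima of atoms. It is defined everywhere and takes values in $[0,1]$. It is non-decreasing in $p$ and non-increasing in $q$.

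Let $F:\mathbb R_{\ge0}^d\times\mathbb R_{\ge0}^d\to[0,1]$ be semialgebraic, non-decreasing in $p$ and non-increasing in $q$. It need not be continuous. For $I,J\subseteq\{1,\dots,d\}$, define
$$S_{IJ}=\bigl\{\bigl((p_i)_{i\in I},(1/q_j)_{j\in J},1/s\bigr):\ p\text{ has support }I,\ q\text{ has support }J,\ 0<s\le F(p,q)\bigr\}.$$
These sets are upward closed and semialgebraic. The boundary of a semialgebraic set lies in the zero set of the product of its non-zero defining polynomials. So Lemma 1 applies to all the $S_{IJ}$, with some common degree bound $D$.

**Lemma 2**

For every rational $\rho>1$ there is a standard term $T$ such that, for all $p,q\ge0$,
$$T(p,q)\le F(p,q)\le\rho\,T(\rho p,\,q/\rho).\tag{2}$$
For sufficiently large $\rho$, $T$ can be chosen of size $(dD)^{O(d^2)}$.

*Proof.* Apply Lemma 1 to each $S_{IJ}$. A resulting piece is defined by inequalities $p^\alpha\ge cq^\beta s^k$, with $\alpha$ supported in $I$ and $\beta$ in $J$. Associate with the piece the minimum $t$ of the following atoms:

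- the constant 1;
- the atom (a) for each inequality with $k\ge1$;
- the atom (b) for each inequality with $k=0$;
- the indicators of $p_i>0$ for $i\in I$, and of $q_j=0$ for $j\notin J$.

Let $T$ be the maximum of 0 and all these terms $t$, over all $I$ and $J$.

Suppose that $p$ and $q$ have supports exactly $I$ and $J$. For $0<s\le1$, we have $s\le t(p,q)$ if and only if the point corresponding to $(p,q,s)$ lies in the piece. Since the piece lies in $S_{IJ}$, this gives $t(p,q)\le F(p,q)$. Also, if $s=F(p,q)>0$, then the point corresponding to $(\rho p,q/\rho,s/\rho)$ lies in $\rho S_{IJ}$, and so in some piece. This gives the second inequality of (2).

It remains to show that $t(p,q)\le F(p,q)$ for other supports. We may assume $t(p,q)>0$, so that $p$ is positive on $I$ and $q$ vanishes outside $J$. Form $p'$ from $p$ by setting the coordinates outside $I$ to zero. Form $q'$ from $q$ by replacing its zero coordinates in $J$ by a small positive number. An atom (a) or (b) with $q^\beta=0$ equals 1 at $(p,q)$. Since $p^\alpha>0$, it also equals 1 at $(p',q')$ if the number is small enough. The other atoms are unchanged. Hence
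$$t(p,q)=t(p',q')\le F(p',q')\le F(p,q).$$

The size bound follows from Lemma 1(ii), since there are $4^d$ pairs $(I,J)$ and $m\le2d+1$. ∎

### 4.3 Standard Terms in the Calculus

The calculus forgets the sizes of constants. For standard terms, this has the same effect as widening the inputs by a large real factor.

**Lemma 3**

Let $T$ be a standard term and let $L(y)=T(y,y)$. Let $b\in\mathbb I^d$ have endpoint vectors $0\le l\le u$. Then, for all sufficiently large real $C$,
$$L(b)=\bigl[\,T(l/C,\,Cu)^\circ,\ T(Cu,\,l/C)^\circ\,\bigr].$$

*Proof.* Maxima and minima act on endpoints and commute with $r\mapsto r^\circ$, so it is enough to treat atoms. The monomials $y^\alpha$ and $cy^\beta$ have values $[l^\alpha,u^\alpha]$ and $[l^\beta,u^\beta]$. For atoms other than (b) the claim follows directly, since their operations commute with $r\mapsto r^\circ$ and $C^\circ=1$.

Consider an atom (b). Let $e\ge1$ be the sum of the entries of $\alpha$ and $\beta$, and take $C>\max(c,1/c)$. The lower endpoint of the atom is 1 exactly when the upper endpoint of $cy^\beta-y^\alpha$ is at most 0. This happens when $u^\beta<l^\alpha$ or $u^\beta=l^\alpha=0$. Distinct positive magnitudes differ by an infinite factor, so the condition is equivalent to $l^\alpha\ge cC^eu^\beta$. This says that the atom equals 1 at $(l/C,Cu)$.

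Similarly, the upper endpoint is 1 exactly when $l^\beta\le u^\alpha$. This is equivalent to $u^\alpha\ge cC^{-e}l^\beta$, which says that the atom equals 1 at $(Cu,l/C)$. ∎

## 5 Completeness Results

### 5.1 Formulae with Repeated Symbols

**Theorem 1**

Every ordinary formula $\varphi$ has an equivalent formula $\varphi^\sharp$, of size at most $2^{\mathrm{poly}(|\varphi|)}$, such that the following hold for every instantiation $a$ in $\mathbb I$, and in particular for every instantiation in $\mathbb R^\circ$. Interpretations are taken in $K$.

(i) $\varphi^\sharp(a)$ is undefined if and only if $\varphi(r)$ is undefined for some interpretation $r$ of $a$.

(ii) When it is defined, $\varphi^\sharp(a)=\{\varphi(r)^\circ:r\in a^*\}$.

(iii) For ordinary formulae $\varphi$ and $\psi$, which may share symbols, $(\varphi-\psi)^\sharp(a)>0$ if and only if $\varphi(r)$ and $\psi(r)$ are defined and $\varphi(r)>\psi(r)$ for every interpretation $r$ of $a$. The same holds with $\ge$ or $=$ in place of $>$.

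The three parts correspond to those of Wilson's Theorem 2. His part (ii) concerns sets of values, and ours concerns their magnitudes. This change is forced once symbols are repeated: $xx^{-1}$ takes only the value 1, and $\{1\}$ is not the meaning of any order of magnitude.

For an interval $B$ of $\mathbb R$ or $K$, and real $\lambda\ge1$, write $B^\lambda=\{cx:x\in B,\ 1/\lambda\le c\le\lambda\}$. For a box, apply this in each coordinate.

*Proof.* Part (iii) follows from (i) and (ii), since $r^\circ$ has the sign of $r$. We construct $\varphi^\sharp$ by induction, regarding all subformulae as functions of the same symbols $x_1,\dots,x_n$.

**Definedness.** If $\varphi$ is a symbol or a constant, let $\theta=\varphi$. Otherwise obtain $\theta$ from $\varphi$ by replacing each immediate subformula $\varphi_i$ by $\varphi_i^\sharp$. Then $\theta$ is equivalent to $\varphi$. If $\varphi$ is defined throughout $a^*$, then $\theta(a)$ is defined. Indeed, each $\varphi_i^\sharp(a)$ is defined by (i), and if $\varphi=\varphi_1^{-1}$ then $0\notin\varphi_1^\sharp(a)$ by (ii).

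**Reduction to bounded functions of non-negative symbols.** Define
$$h_1(t)=t\oslash1,\qquad h_2(t)=1\oslash t,\qquad h_3(t)=h_1(-t),\qquad h_4(t)=h_2(-t).$$
These are continuous monotone functions with values in $[0,1]$, and $h_2$ and $h_4$ are positive. We have $h_1(t)/h_2(t)=t^+$ and $h_3(t)/h_4(t)=t^-$.

Let $d=2n$, and write $\tilde x=(x_1^+,\dots,x_n^+,x_1^-,\dots,x_n^-)$. For a non-negative vector $y$ of length $d$, let $\pi(y)=(y_i-y_{n+i})_{i\le n}$, so that $\pi(\tilde x)=x$. Put $f_j(y)=h_j(\varphi(\pi(y)))$ where this is defined, and $f_j(y)=1$ elsewhere.

**The formula.** We use a form of the tight decomposition functions of [Yang and Ozay, 19]. For $p,q\ge0$, let
$$F_j(p,q)=\sup\Bigl\{\inf_{[l,u]}f_j\ :\ 0\le l\le u,\ \ l\le p,\ \ u\ge q\Bigr\}.$$
This function is semialgebraic, non-decreasing in $p$ and non-increasing in $q$. Let $0\le l\le u$. The boxes admitted in $F_j(l,u)$ are those containing $[l,u]$, and the boxes admitted in $F_j(u,l)$ are those meeting it. Therefore
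$$F_j(l,u)=\inf_{[l,u]}f_j,\qquad F_j(u,l)=\sup_{[l,u]}f_j.\tag{3}$$

Fix a rational $\rho>1$, and let $T_j$ be a standard term given by Lemma 2 for $F_j$. By (2) and (3),
$$\rho^{-1}\inf_{[l/\rho,\,\rho u]}f_j\ \le\ T_j(l,u)\ \le\ T_j(u,l)\ \le\ \sup_{[l,u]}f_j.\tag{4}$$
Let $L_j(y)=T_j(y,y)$ and $U_j(y)=\rho\,T_j(\rho y,y/\rho)$. Since $F_j(y,y)=f_j(y)$, (2) gives $L_j\le f_j\le U_j$. These statements are first-order, so they also hold in $K$. Define
$$\psi_j=\max\Bigl(L_j(\tilde x),\ \min\bigl(h_j(\theta),\,U_j(\tilde x)\bigr)\Bigr),\qquad \varphi^\sharp=\psi_1\psi_2^{-1}-\psi_3\psi_4^{-1}.$$
Each $\psi_j$ is equivalent to $h_j(\varphi)$. Hence $\varphi^\sharp$ is equivalent to $\varphi^+-\varphi^-$, that is, to $\varphi$.

**Evaluation.** If $\varphi$ is undefined at some interpretation of $a$, then $\varphi^\sharp(a)$ is undefined by Proposition 1. Suppose now that $\varphi$ is defined throughout $a^*$. Let $B$ be the box in $K^n$ with the same endpoints as $a$. Let $b\in\mathbb I^d$ be the value of $\tilde x$ at $a$, with endpoint vectors $l\le u$. If $a_i=[s,t]$, then $b_i=[s^+,t^+]$ and $b_{n+i}=[t^-,s^-]$. It follows that for every real $C\ge1$,
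$$\pi\bigl([l/C,\,Cu]\bigr)=B^C\subseteq a^*.\tag{5}$$

Take $C$ large enough for Lemma 3 to apply to all four $T_j$. The image $\varphi(B^{\rho C})$ is an interval $[v,w]$ of $K$. Apply (4) to the box $[l/C,Cu]$ and take magnitudes. By (5) and Lemma 3, $L_j(b)$ is contained in the interval with endpoints $h_j(v^\circ)$ and $h_j(w^\circ)$.

As $\rho^\circ=1$, we have $U_j(b)=L_j(b)$. Since $\theta(a)$ is defined, it follows that $\psi_j(a)=L_j(b)$. In particular $\psi_2(a)>0$ and $\psi_4(a)>0$, so $\varphi^\sharp(a)$ is defined. Moreover,
$$(\psi_1\psi_2^{-1})(a)\subseteq[(v^\circ)^+,(w^\circ)^+],\qquad(\psi_3\psi_4^{-1})(a)\subseteq[(w^\circ)^-,(v^\circ)^-].$$
At least one of $t^+$ and $t^-$ is always zero, so the difference of these two intervals is $[v^\circ,w^\circ]$. Every element of $[v^\circ,w^\circ]$ is the magnitude of a point of $[v,w]$. Using Proposition 1 for the last step, we obtain
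$$\varphi^\sharp(a)\subseteq[v^\circ,w^\circ]\subseteq\{\varphi(r)^\circ:r\in a^*\}\subseteq\varphi^\sharp(a).\tag{6}$$
This proves (i) and (ii).

**Size.** We use the following bound for quantifier elimination [Basu, Pollack and Roy, 96]. Suppose that a prenex formula has a fixed number of quantifier blocks, $N$ variables in all, and $t\ge2$ polynomials of degree at most $e\ge2$. Then it is equivalent to a quantifier-free formula in which the number and the degrees of the polynomials are at most $(te)^{\mathrm{poly}(N)}$.

Let $\Gamma(y,z)$ say that $z$ lists the values of the subformulae of $h_j(\varphi(\pi(y)))$, with $z_0$ the value of the whole. This condition is quantifier-free, with $O(|\varphi|)$ variables and polynomials, of degree $O(|\varphi|)$. The inequality $s\le F_j(p,q)$ is equivalent to
$$\forall s'\,\exists l,u\,\forall y,z:\ s'<s\Rightarrow\Bigl[s'\le1,\ \ 0\le l\le u,\ \ l\le p,\ \ u\ge q,\ \ \bigl(l\le y\le u\wedge\Gamma(y,z)\bigr)\Rightarrow z_0\ge s'\Bigr].$$
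After changing to the coordinates of $S_{IJ}$ and clearing denominators, the bound gives $D=2^{\mathrm{poly}(|\varphi|)}$. Taking $\rho$ sufficiently large in Lemma 2, we get $|T_j|\le2^{\mathrm{poly}(|\varphi|)}$. Each inductive step makes four copies of $\theta$, which contributes a further factor of $2^{O(|\varphi|)}$ in all. ∎

#### Example

Let $\varphi=x^4-tx+s$, with $x=(0,0)$, $t=(+,4)$ and $s=(+,5)$. Direct evaluation gives $(0,0)$. The minimum of $\varphi$ over $x$ is $s-3|t/4|^{4/3}$, so $\varphi$ is equivalent to $\max\bigl(\varphi,\ s-\sqrt[3]{t^4}\bigr)$. This evaluates to $[\epsilon^5,1]$, which is the exact answer. Theorem 1 shows that finitely many corrections of a similar kind suffice for all instantiations together.

### 5.2 Real Intervals

The same construction works when $\epsilon$ is replaced by an actual small number. For a real box $B$, let $\psi[B]$ be the value of $\psi$ in real interval arithmetic, where sums and constants are treated exactly.

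**Theorem 2**

For every ordinary formula $\varphi$ and real $\lambda>1$, there is an equivalent formula $\psi$ with the following property. For every real box $B$ such that $\varphi$ is defined throughout $B^\lambda$, $\psi[B]$ is defined and
$$\varphi(B)\subseteq\psi[B]\subseteq\bigl(\varphi(B^\lambda)\bigr)^\lambda .$$

*Proof.* Let $\psi$ be the formula constructed above, using at every stage a rational $\rho>1$ with $\rho^2\le\lambda$. By induction $\theta[B]$ is defined, since widening an interval by a factor cannot introduce zero. Let $[l,u]$ be the value of $\tilde x$ on $B$.

In a standard term, $p$ occurs only in non-decreasing positions and $q$ only in non-increasing ones. So $L_j$ evaluates to $[T_j(l,u),T_j(u,l)]$, and $U_j$ has upper endpoint $\rho\,T_j(\rho u,l/\rho)$. By (4) and (5), $\psi_j[B]\subseteq\bigl(h_j(\varphi(B^\rho))\bigr)^\rho$. Forming the two quotients and their difference gives $\psi[B]\subseteq\bigl(\varphi(B^\rho)\bigr)^{\rho^2}$. The first inclusion is the soundness of interval arithmetic. ∎

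No size bound is claimed here.

### 5.3 Interpretations in $\mathbb R^*$

Soundness holds in $\mathbb R^*$ because it is a subfield of $K$. A form of completeness also holds there, if the orders of the inputs are sufficiently divisible.

**Corollary**

Let $\varphi$ be an ordinary formula without roots. There is a positive integer $N$ with the following property. Suppose that every non-zero endpoint of $a$ has the form $\pm\epsilon^{Nk}$ with $k\in\mathbb Z$, and that $\varphi^\sharp(a)$ is defined. Then

(i) each non-zero endpoint of $\varphi^\sharp(a)$ equals $\varphi(r)^\circ$ for some interpretation $r$ in $\mathbb R^*$;

(ii) $\varphi^\sharp(a)\ge0$ if and only if $\varphi(r)\ge0$ for all interpretations $r$ in $\mathbb R^*$;

(iii) $\varphi^\sharp(a)>0$ if and only if these values $\varphi(r)$ have a positive lower bound in $\mathbb R^*$.

*Proof.* By (6), the lower endpoint is $v^\circ$, where $v$ is the minimum of $\varphi$ on a box in $a^*$ with corners in $\mathbb R(\epsilon^N)$. Let $r$ be the lexicographically least minimiser. Each coordinate of $r$ is a semialgebraic function of the corners, whose graph is defined by polynomials depending only on $\varphi$. After the corners are substituted, the coordinate is a root of one of these polynomials that is not identically zero, since otherwise the graph would contain a vertical segment. So it has degree at most $e$ over $\mathbb R(\epsilon^N)$, where $e$ depends only on $\varphi$. Choose $e$ to serve for maximisers as well, and let $N=e!$.

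If the exponents of a Puiseux series in $t$ have least common denominator $k$, then the series has at least $k$ conjugates over $\mathbb R(t)$. Taking $t=\epsilon^N$, we see that the coordinates of $r$ are Laurent series in $\epsilon$. Their sufficiently long truncations form interpretations of $a$ in $\mathbb R^*$, and these converge to $r$. By continuity the values of $\varphi$ at the truncations converge to $v$, and so eventually have magnitude $v^\circ$ if $v\neq0$. The upper endpoint is treated in the same way. Together with Proposition 1, this gives all three parts. ∎

## 6 Limits of the Completeness Results

### 6.1 The Field

Theorem 1(iii) is false if interpretations are confined to $\mathbb R^*$. Consider $\varphi=((x-y)^2-z)^2$ with $x=y=(+,0)$. When $z=(+,1)$, $\varphi$ is positive at every interpretation in $\mathbb R^*$, because non-zero squares in that field have even order. When $z=(+,2)$, it vanishes at $(1+\epsilon,1,\epsilon^2)$. But all the rules of the calculus commute with the substitution of $\epsilon^2$ for $\epsilon$. So no formula has a positive value at just one of these two instantiations.

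Thus, with repeated symbols, validity in $\mathbb R^*$ depends on which small quantity was chosen as $\epsilon$.

### 6.2 The Operations

Wilson suggests adding a squaring operation. In this subsection we allow it, with $[l,u]^2$ defined as the least interval containing the squares of the elements of $[l,u]$.

**Proposition 2**

Let $\psi$ be a formula whose value is defined at every instantiation in $\mathbb R^\circ$.

(i) If $\psi$ is equivalent to $x^4-tx+s$ and has no roots, then it fails Theorem 1(ii) at some instantiation in $\mathbb R^\circ$.

(ii) The same is true if $\psi$ is equivalent to $sx^2-tx$ and has no $\oslash$.

(iii) If $\psi$ is equivalent to $x^4-tx+s$ and has neither roots nor $\oslash$, then $\psi(a)>0$ fails for the instantiation $a$ of the Example.

*Proof.* Throughout, let $x=(0,0)$.

(i) For $t=(+,1)$ and $s=0$, the least magnitude attained is $-\epsilon^{4/3}$. Without roots, only integer exponents can be produced.

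For the other parts, suppose that $\psi$ has no $\oslash$, and let $s=(+,i)$ and $t=(+,j)$ with $i,j\ge1$. We claim that the value of each subformula is contained in $[-1,1]$, and that replacing its infinitesimal endpoints by 0 gives its value at $s=t=0$. This follows by induction, as the replacement commutes on $[-1,1]$ with all the rules other than inversion. At $s=t=0$, an inverted subformula has endpoints in $\{-1,0,1\}$ and does not contain 0. Its value is therefore $[1,1]$ or $[-1,-1]$, both there and at $(i,j)$, which completes the induction.

Consequently every non-zero endpoint has the form $\pm\epsilon^{\alpha i+\beta j}$, where $(\alpha,\beta)$ lies in a finite set of pairs of non-negative rationals depending only on $\psi$. If there are no roots, $\alpha$ and $\beta$ are integers.

(ii) Take $i=1$. The minimum over $x$ is $-t^2/(4s)$, so the lower endpoint should be $-\epsilon^{2j-1}$. Some pair would then satisfy $\alpha+\beta j=2j-1$ for infinitely many $j$. This gives $\alpha=-1$, a contradiction.

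(iii) Compare $(i,j)=(3,2)$ with $(i,j)=(5,4)$, writing $s$ and $t$ also for $\epsilon^i$ and $\epsilon^j$. In both cases the only monomials $s^\alpha t^\beta\ge s$, with $\alpha,\beta\in\mathbb N$, are $1>t>s$. Replace by 0 every endpoint of absolute value less than $s$. The rules then induce the same operations on the endpoints $0,\pm s,\pm t,\pm1$ in the two cases. So the reduced lower endpoint of $\psi$ is the same one of these seven in both.

At $(3,2)$ the polynomial attains the magnitude $-\epsilon^{8/3}$, so by soundness this endpoint is $-t$ or $-1$. It is therefore negative at $(5,4)$ also. ∎

### 6.3 The Size

The next argument adapts the connection between hazard-free and monotone circuits found in [Ikenmeyer et al., 19]. We use the theorem of [Alon and Boppana, 87]: for $k=\lfloor\frac14(m/\log m)^{2/3}\rfloor$, a monotone Boolean circuit that detects $k$-cliques in graphs on $m$ vertices has $\exp\bigl(\Omega((m/\log m)^{1/3})\bigr)$ gates.

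**Theorem 3**

There are polynomial formulae $\varphi_m$ of size $O(m^2)$ with the following property. Suppose that, for every instantiation $a$ with values in $\{0,(0,0)\}$, $\psi(a)$ is defined, and $\psi(a)>0$ exactly when $\varphi_m$ is positive at all interpretations of $a$. Then $\psi$ has $\exp\bigl(\Omega((m/\log m)^{1/3})\bigr)$ distinct subformulae. This holds whether interpretations are taken in $K$ or in $\mathbb R^*$.

*Proof.* With $k$ as above, let
$$\varphi_m=\sum_{i\le m}(x_i^2-x_i)^2+\Bigl(\sum_{i\le m}x_i-k\Bigr)^2+\sum_{i<j}(x_ix_j-e_{ij})^2 .$$
Given a graph, instantiate every $x_i$ as $(0,0)$. Instantiate $e_{ij}$ as $(0,0)$ if $ij$ is an edge, and as 0 otherwise. In either field, $\varphi_m$ vanishes at some interpretation exactly when the graph has a $k$-clique. Otherwise it is positive at all of them.

At these instantiations, each subformula of $\psi$ has as its value one of the six intervals with endpoints in $\{-1,0,1\}$. Encode such an interval by three bits, recording which of $-1$, 0 and 1 it contains. The bits of the inputs are constants or edge indicators.

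The operations preserve inclusion. So a bit of the result is 1 exactly when the arguments contain intervals, from among the six, on which the operation is defined and gives that bit the value 1. This is a disjunction of conjunctions of the bits of the arguments, of bounded size. Finally, $\psi(a)>0$ fails exactly when the bit for $-1$ or for 0 is 1. We have obtained a monotone circuit for $k$-cliques with $O(1)$ gates for each distinct subformula of $\psi$. ∎

By Theorems 1 and 3, the least possible size of $\varphi^\sharp$, in the worst case over ordinary formulae of size at most $n$, lies between $2^{n^{1/6-o(1)}}$ and $2^{\mathrm{poly}(n)}$.

## 7 Decisions with Shared Unknowns

In [Wilson, 95, Theorem 3] the probabilities and utilities of two options are interpreted independently. Theorem 1 allows them to be shared.

Let $\mathrm P$ be an order of magnitude probability function on a finite set $\Omega$, and instantiate a symbol $p_\omega$ as $\mathrm P(\omega)$ for each $\omega\in\Omega$. The sum $\sum_\omega p_\omega$ has magnitude 1. So normalising the interpretations of the $p_\omega$ gives exactly the $K$-valued probability functions with the prescribed orders. Suppose that the utilities $u_{i\omega}$ of option $i$ are ordinary formulae in some common symbols. Then so is its expected utility,
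$$E_i=\Bigl(\sum_\omega p_\omega u_{i\omega}\Bigr)\Bigl(\sum_\omega p_\omega\Bigr)^{-1}.$$
By Theorem 1(iii), $(E_1-E_2)^\sharp(a)>0$ exactly when both expectations are defined, and option 1 is strictly better, under every common interpretation in $K$. The same applies to finite decision trees, since conditioning and optimal choice are expressed by division and $\max$.

#### Example

Let $\mathrm P(\omega_1)=(+,0)$ and $\mathrm P(\omega_2)=(+,1)$. Suppose that both options give the same unknown utility, of order $(+,0)$, at $\omega_1$. At $\omega_2$ they give $v=(+,0)$ and $w=(-,0)$ respectively. Both expected utilities have order $(+,0)$, so comparing these orders yields no preference. Their difference, however, is equivalent to $p_{\omega_2}(v-w)(p_{\omega_1}+p_{\omega_2})^{-1}$, which evaluates to $(+,1)$. Option 1 is therefore preferred.

## 8 Discussion

### 8.1 Earlier Work

The structure $\mathbb R^\circ$ is the symmetrised tropical semiring of [M. Plus, 90], with integer orders. Its relation to ordered valued fields is treated in [Akian, Gaubert and Tavakolipour, 23]. It was applied to influence diagrams in [Marinescu and Wilson, 11]. The exactness of interval arithmetic for single occurrences goes back to [Moore, 66], and [Dague, 93] discusses rewriting into that form, where this is possible, in order of magnitude reasoning.

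The magnitudes attained on a semialgebraic set are known to form a polyhedral set in each orthant [Alessandrini, 13; Allamigeon, Gaubert and Skomra, 20]. In each orthant this set is also described by the tropicalisations of finitely many valid polynomial inequalities [Jell, Scheiderer and Yu, 22]; see [Baldi and Telek, 26] for o-minimal structures. So the existence of a finite description of the right-hand side of Theorem 1(ii) is not new, and Lemma 1 is in the spirit of these results. Theorem 1 adds that the set is computed by direct evaluation of one formula equivalent to $\varphi$, of singly exponential size. That formula serves for all signs, for zeros and for interval inputs, and it is undefined only when it should be.

For continuous functions on compact domains, [Baader, Mirman and Vechev, 20] construct approximating networks whose interval evaluation has small absolute error. Absolute bounds on a compact domain do not determine orders of magnitude. Theorem 2, for the smaller class of ordinary formulae, preserves the function itself and gives relative bounds at every scale. The Boolean analogue of Theorem 1 is the existence of hazard-free circuits [Huffman, 57].

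### 8.2 Further Questions

The rewriting does its work in advance: the information about $\varphi$ is stored in the terms $T_j$, and evaluation retrieves it. Theorem 3 shows that this must sometimes be expensive. It would be useful to identify classes of decision models, such as suitably sparse influence diagrams, for which small exact formulae exist.

The exponents in the upper and lower size bounds do not match. We also leave open whether strict inequalities with repeated symbols and rational constants can be decided over $\mathbb R^*$ itself. By section 6.1, any method for this would have to depend on the choice of $\epsilon$.
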